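# Prefix-wise EF1 in Descending Order with Identical Additive Valuations: Exact Price, Limits of Improvement, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents with identical additive valuations who receive indivisible goods in descending order of value, subject to envy-freeness up to one good (EF1) after every assignment. Yang et al. recently trained a policy to maximize Nash social welfare (NSW) in this setting and compared it with the Longest Processing Time (LPT) rule. We determine how far any such policy can go.

The optimal NSW exceeds that of LPT by a factor of at most $2\sqrt3-\sqrt6\approx1.0146$, which improves the known bound of $1.061$. For every even number of agents, there is an instance on which every policy maintaining EF1 loses at least this factor. No such policy beats LPT on any instance by more than a factor of $\sqrt{13/2-\sqrt{30}}\approx1.0113$, and this bound is also attained for every even number of agents. Finally, when the number of agents is part of the input, the constrained problem has no polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$.

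## 1 Introduction

Nash social welfare, the geometric mean of the agents' utilities, is a standard objective for dividing indivisible goods. Under additive valuations, an allocation that maximizes it is envy-free up to one good [3]. Requiring EF1 of the final allocation therefore costs no Nash welfare.

This changes when goods are handed out one at a time and every intermediate allocation must be EF1. Yang et al. [14] study this *prefix-wise* requirement for identical additive valuations. In their offline regime, the goods are sorted in descending order, and an action mask forbids any assignment that would violate EF1. They observe that on the values $3,3,2,2,2$ the mask excludes the optimum. They also train a masked policy, PriorityNet, and compare it with LPT, which gives each good to an agent with a least-valued bundle. PriorityNet wins more often than it loses, yet the two mean welfare values agree to four decimal places.

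We ask what is possible in this regime for any policy, learned or otherwise. How much welfare can the mask destroy? How much can a masked policy gain over LPT? Can an efficient masked policy come arbitrarily close to the best one?

### 1.1 Our Contributions

All results concern identical additive valuations and descending order, with $n$ agents.

First, we show that LPT is within a factor
$$\alpha=2\sqrt3-\sqrt6=1.014611\ldots$$
of the unconstrained optimum, and that for even $n$ no masked policy has a better guarantee (Theorem 3). Thus $\alpha$ is both the exact approximation ratio of LPT and the exact price of prefix-wise EF1.

Second, we compare masked policies with LPT on the same instance. The gain is at most
$$\gamma=\sqrt{13/2-\sqrt{30}}=1.011323\ldots,$$
and this is attained for even $n$ (Theorem 4).

Third, we prove that approximating the best prefix-wise EF1 allocation within some constant factor is $\mathsf{NP}$-hard (Theorem 5). This needs $n$ to be part of the input, since a polynomial-time approximation scheme (PTAS) exists for each fixed $n$ (Proposition 1).

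| Quantity or problem | Previously known | This work |
|---|---|---|
| Optimum / LPT | at most $1.061$ [2] | **exactly $\alpha$** |
| Optimum / best prefix-wise EF1 | between $\sqrt{36/35}$ [14] and $1.061$ [2] | **exactly $\alpha$** |
| Best prefix-wise EF1 / LPT | at most $1.061$ [2] | **exactly $\gamma$** |
| Approximability | PTAS for final-time EF1 (optimal value) [3, 10] | **no PTAS for prefix-wise EF1** unless $\mathsf P=\mathsf{NP}$ |

*Table 1. Identical additive valuations in descending order. Ratios are worst cases over all $n$.*

### 1.2 Related Work

*Identical additive valuations.* Unconstrained NSW maximization has a PTAS in this setting [10]; see also [1] for related scheduling objectives. Barman, Krishnamurthy, and Vaish [2] proved the bound $1.061$ for LPT by proving it for every allocation that is envy-free up to any good (EFX). They also showed that it is almost tight for EFX allocations, so a substantial improvement must use more than that property. To our knowledge, $1.061$ has remained the best bound for LPT. It is the one quoted in recent work [11, 14].

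*LPT in scheduling.* The rule goes back to Graham [9], whose tight two-machine instance is $3,3,2,2,2$. The example in Theorem 3 is that instance with one parameter retuned. Chandra and Wong [4] analyzed LPT for the sum of squared loads. Palma Foster, Schewior, and Soto [11] recently proved a tight $11/12$ guarantee for truncated loads. They extended it to sums of concave returns by writing such a return as a mixture of truncations. We use the same classical decomposition, but our constants require controlling all truncation levels jointly. Our counting arguments are in the spirit of Graham's analysis and of the item weights used in [11].

*Fairness at every prefix.* Elkind et al. [6] study prefix-wise EF1 under the name temporal EF1. For non-identical valuations, they show that deciding its compatibility with Pareto optimality is $\mathsf{NP}$-hard. Teh [13] proves inapproximability of social cost under temporal EF1 for chores with non-identical costs. For identical valuations, hardness is known for temporal maximin shares [5] and for cumulative envy [8].

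*Positioning of this paper.* We take the offline model of [14] unchanged and give worst-case limits for it. The main technical step is one inequality (Lemma 4) that yields both sharp constants. Our reduction encodes triples by numbers in the manner of Garey and Johnson [7]. Its new ingredient is to use EF1 at two different times to force exact equalities that the objective itself barely detects.

## 2 Preliminaries and Problem Specification

There are $n\ge2$ agents with a common additive valuation $v$, and $m\ge n$ goods with $v(g_1)\ge\dots\ge v(g_m)>0$. Worthless goods come last and can be ignored. An allocation $A=(A_1,\dots,A_n)$ partitions the goods, and $\operatorname{NSW}(A)=(\prod_j v(A_j))^{1/n}$. We write $\mu$ for the total value divided by $n$.

**Definition 1 (Prefix-wise EF1).** An allocation is *EF1* if every nonempty bundle, with its most valuable good removed, is worth no more than any bundle. It is *prefix-wise EF1* if its restriction to $\{g_1,\dots,g_i\}$ is EF1 for every $i$.

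Let $\mathrm{OPT}$ be the maximum NSW over all allocations, and $\mathrm{OPT}_{\rm pre}$ the maximum over prefix-wise EF1 allocations. Giving a good to a least-valued bundle preserves EF1 [6, 14]. Hence an LPT allocation $A$, with any tie-breaking, satisfies $\operatorname{NSW}(A)\le\mathrm{OPT}_{\rm pre}\le\mathrm{OPT}$.

**Definition 2 (Heads).** The goods $g_1,\dots,g_n$ are the *heads*. An allocation is *separated* if each bundle contains exactly one head.

*Remark.* If an agent receives a second head, another agent still has nothing and EF1 fails. So an allocation is prefix-wise EF1 exactly when it is separated and, after each later assignment, the non-head value of every bundle is at most the value of every bundle.

We measure losses using
$$D(u)=u-1-\ln u .$$
This function is convex and nonnegative, vanishes at $1$, and satisfies $D(1+u)\le D(1-u)$ for $0\le u<1$. Direct integration gives
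$$\int_0^a\frac{(t-\ell)^+}{t^2}\,dt=D(\ell/a)\ \ (0<\ell\le a),\qquad \int_a^\infty\frac{(\ell-t)^+}{t^2}\,dt=D(\ell/a)\ \ (\ell\ge a).\tag{1}$$

Let $A$ and $O$ be allocations with positive bundle values $\ell_j$ and $o_j$. Put $H_O(t)=\sum_j(o_j-t)^+$ and $G(t)=H_A(t)-H_O(t)$. The total values agree, so also $G(t)=\sum_j(t-\ell_j)^+-\sum_j(t-o_j)^+$. The first identity in (1), with $a$ large, gives
$$\Lambda:=\ln\frac{\operatorname{NSW}(O)}{\operatorname{NSW}(A)}=\frac1n\int_0^\infty\frac{G(t)}{t^2}\,dt.\tag{2}$$

### 2.1 Known Baseline Results

The first result is the guarantee that we improve. The second is the source of our reduction.

**Theorem 1 (Barman–Krishnamurthy–Vaish [2]).** *Under identical additive valuations, an LPT allocation $A$ satisfies $\mathrm{OPT}\le\frac{2}{e\ln 2}\operatorname{NSW}(A)$, where $\frac{2}{e\ln2}\approx1.061$.*

**Theorem 2 (Petrank [12]).** *There are constants $B$ and $\eta\in(0,1/2]$ for which the following is $\mathsf{NP}$-hard. The input consists of disjoint sets $U_1,U_2,U_3$ of size $q$ and triples $\mathcal T\subseteq U_1\times U_2\times U_3$, with each element in at least one and at most $B$ triples. The task is to distinguish instances with $q$ pairwise disjoint triples from instances with at most $(1-\eta)q$ pairwise disjoint triples.*

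## 3 Theoretical Results: Guarantees and Hardness

### 3.1 The Price of Prefix-wise EF1

**Theorem 3 (Exact price).** *Assume identical additive valuations and descending order. Every LPT allocation $A$ satisfies $\mathrm{OPT}\le\alpha\operatorname{NSW}(A)$. For every even $n$, some instance has $\mathrm{OPT}=\alpha\,\mathrm{OPT}_{\rm pre}=\alpha\operatorname{NSW}(A)$.*

*Proof.* The upper bound is proved in Appendix B. For $n=2r$, take $2r$ goods of value $\sqrt2$ and $3r$ goods of value $1$. Pairing the former and grouping the latter in threes shows that $\mathrm{OPT}^2\ge6\sqrt2$.

A separated allocation has bundle values $\sqrt2+k_j$, with integers $k_j$ summing to $3r$. Their product is largest when the $k_j$ differ by at most one. Hence $\mathrm{OPT}_{\rm pre}^2\le(1+\sqrt2)(2+\sqrt2)$, and
$$\frac{\mathrm{OPT}^2}{\mathrm{OPT}_{\rm pre}^2}\ge\frac{6\sqrt2}{4+3\sqrt2}=18-12\sqrt2=\alpha^2 .$$
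The upper bound forces equality throughout. ∎

*Remark 1.* For odd $n$, add to the instance for $n-1$ one agent and one good worth more than all the others together. The best separated allocation gives nothing else to the holder of that good. The price for odd $n$ therefore lies between $\alpha^{1-1/n}$ and $\alpha$.

### 3.2 The Largest Gain over LPT

By Theorem 3, no masked policy improves on the worst-case guarantee $\alpha$. A policy may still win on individual instances, as the experiments of [14] show. The next theorem gives the largest possible margin.

**Theorem 4 (Exact gain).** *Assume identical additive valuations and descending order, and let $A$ be an LPT allocation. Every separated allocation $O$ satisfies $\operatorname{NSW}(O)\le\gamma\operatorname{NSW}(A)$. In particular, $\mathrm{OPT}_{\rm pre}\le\gamma\operatorname{NSW}(A)$. For every even $n$, some instance has $\mathrm{OPT}_{\rm pre}=\gamma\operatorname{NSW}(A)$.*

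*Proof.* The upper bound is proved in Appendix C. Let $n=2r$ and $d=\sqrt{30}/4-1\approx0.369$. Take $r$ goods of value $1-d$, then $2r$ of value $1/2$, then $2r$ of value $d$. LPT brings every bundle to value $1$ and has $r$ goods of value $d$ left. So $\operatorname{NSW}(A)^2=1+d$.

Alternatively, give one non-head good of value $1/2$ to each agent with head $1-d$. Then deal the goods of value $d$ to the other $r$ agents in two rounds. Before the second round, non-head values are at most $1/2$ and bundles are worth at least $1/2$. During it, non-head values are at most $2d$ and bundles are worth at least $1/2+d>2d$. This allocation is therefore prefix-wise EF1. Its squared NSW divided by that of $A$ is
$$\frac{(3/2-d)(1/2+2d)}{1+d}=\frac{13}2-\sqrt{30}=\gamma^2.\qquad∎$$

*Remark 2.* The experiments of [14] use integer values up to $100$ and include $n=2$, $m=5$. Within this range, the instances $99,99,70,70,70$ and $63,50,50,37,37$ match $\alpha$ and $\gamma$, respectively, to five decimal places.

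### 3.3 Negative and Positive Results on Approximation

**Theorem 5 (No PTAS).** *There is a constant $\varepsilon_0>0$ such that, for identical additive valuations in descending order with $n$ part of the input, it is $\mathsf{NP}$-hard to distinguish $\mathrm{OPT}_{\rm pre}=\mu$ from $\mathrm{OPT}_{\rm pre}\le(1-\varepsilon_0)\mu$. This holds for polynomially bounded integer values that lie within a factor of $5$ of each other.*

*Proof.* Take an instance of Theorem 2 and number each set $U_i$ by $1,\dots,q$. Let $\tau=|\mathcal T|$, so $q\le\tau\le Bq$.

*Encoding.* We create $4\tau$ *code goods*, each with a vector in $\mathbb Z^4$. A triple $(i,j,k)$ gives one good with vector $(0,-i,-j,-k)$. An element gives one copy for each triple containing it, and exactly one of its copies is *marked*. Copies of $i\in U_1$, $j\in U_2$ and $k\in U_3$ have vectors
$$(\xi,i,0,0),\qquad(\xi,0,j,0),\qquad(-2\xi,0,0,k),$$
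where $\xi=1$ for a marked copy and $\xi=0$ otherwise.

Let $\kappa=10q$. The *offset* of a good with vector $(u_0,u_1,u_2,u_3)$ is $\sum_iu_i\kappa^i$. Each offset has absolute value below $\kappa^4$, and the offsets of all code goods sum to zero.

Call four code goods an *exact quadruple* if their offsets sum to zero. The coordinates of a sum of four vectors are below $\kappa$ in absolute value, so this holds exactly when the vectors sum to zero. The last three coordinates then force one triple good and one copy of each of its elements. The first coordinate forces these copies to be all marked or all unmarked.

*Construction.* Let $W=30\kappa^4$ and $n=2\tau$. In descending order, the goods are:

- $2\tau$ heads of value $180W$;
- the $4\tau$ code goods, each of value $45W$ plus its offset;
- $9\tau$ *medium* goods of value $40W$;
- $5\tau$ *small* goods of value $36W$.

Thus $\mu=540W$.

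*Completeness.* Suppose there are $q$ disjoint triples. Group them with the marked copies, and group the other triples with the unmarked copies. This yields $\tau$ exact quadruples. Give each of the first $\tau$ agents one quadruple and five small goods. Deal the medium goods to the other $\tau$ agents in nine rounds. Every agent ends with value $\mu$, which is optimal by the AM–GM inequality.

While code goods arrive, non-head values are at most $180W$, the value of a head. In round $i\le9$ of the medium goods, non-head values are at most $\max\{180,40i\}W$, and bundles are worth at least $\min\{360,140+40i\}W$. While small goods arrive, non-head values are at most $360W$, and bundles are worth at least $360W$. So the allocation is prefix-wise EF1.

*Soundness.* Suppose there are at most $(1-\eta)q$ disjoint triples, and fix a prefix-wise EF1 allocation. Every non-head value is at most $\mu$. Hence each bundle has at most $12$ code goods and at most $13$ medium goods.

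Call an agent *balanced* if its value, ignoring offsets, is $540W$. If a balanced agent has $k_1$ code, $k_2$ medium and $k_3$ small goods, then $45k_1+40k_2+36k_3=360$. Reducing modulo $9$ gives $k_2\in\{0,9\}$. So its type $(k_1,k_2,k_3)$ is one of
$$(0,9,0),\qquad(8,0,0),\qquad(4,0,5),\qquad(0,0,10).$$

Let $u$ be the number of unbalanced agents, and suppose that $u<\eta q\le\tau/2$. These agents hold at most $13u<9\tau$ medium goods. Hence some agent $w$ has type $(0,9,0)$.

After the last code good, $w$ holds only its head. By EF1, the code goods of every agent are worth at most $180W$. After the last medium good, the non-head value of $w$ is $360W$. By EF1, the code goods of every agent without medium goods are worth at least $180W$. Consequently, every balanced agent without medium goods holds an exact quadruple.

At most $\tau$ agents have type $(0,9,0)$, so we obtain at least $\tau-u$ disjoint exact quadruples. They miss at most $u$ of the $\tau$ copies of elements of $U_1$. Hence at least $q-u>(1-\eta)q$ of them use marked copies. Their triples are pairwise disjoint, a contradiction.

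Thus $u\ge\eta q\ge\eta n/(2B)$. The value of an unbalanced agent differs from $\mu$ by at least $W-12\kappa^4>\mu/1080$. Writing $\ell_j$ for the bundle values, we get
$$\ln\frac{\mu}{\operatorname{NSW}}=\frac1n\sum_jD(\ell_j/\mu)\ge\frac{\eta}{2B}\,D\!\left(\frac{1081}{1080}\right),$$
which is a positive constant. ∎

For fixed $n$, Graham's idea [9] of enumerating the placements of the largest goods is compatible with the mask.

**Proposition 1.** *For identical additive valuations, descending order and fixed $n$, maximizing NSW over prefix-wise EF1 allocations has a PTAS.*

*Proof.* Fix $k\ge n$, and assume $m>k$, since otherwise exhaustive search suffices. Enumerate the at most $n^k$ prefix-wise EF1 assignments of $g_1,\dots,g_k$. Complete each by the least-valued-bundle rule and return the best result.

Let $O$ attain $\mathrm{OPT}_{\rm pre}$, and let $A$ be the completion of its first $k$ assignments. Scale so that $\min_j\ell_j=1$. By EF1 the non-head goods have total value at most $n$, so $z=v(g_{k+1})\le n/(k+1-n)$.

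An agent with $\ell_j>1+z$ received nothing after $g_k$, so $\ell_j\le o_j$. Hence $G(t)\le0$ for $t\ge1+z$. Also $G(t)\le n(t-1)^+$ for all $t$. By (2), $\Lambda\le z^2/2$, which tends to $0$ as $k$ grows. ∎

## 4 Conclusion

For identical additive valuations in descending order, the price of prefix-wise EF1 is $\alpha\approx1.0146$, and LPT already achieves this guarantee. No masked policy gains more than the factor $\gamma\approx1.0113$ over LPT on any instance. Unless $\mathsf P=\mathsf{NP}$, the best masked allocation cannot be approximated arbitrarily well in polynomial time when $n$ is part of the input.

Two questions remain. One is to find the exact ratios for each odd $n$. The other is to locate the approximation threshold: the constant $\varepsilon_0$ is very small, and we do not know whether a polynomial-time policy can approximate $\mathrm{OPT}_{\rm pre}$ within a factor below $\gamma$.

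# Appendix

## A Lemmas and Their Proofs

Throughout the appendix, $A$ is an LPT allocation and $O$ is an allocation with positive NSW. We use $\ell_j$, $G$ and $\Lambda$ as in (2), and scale so that $\min_j\ell_j=1$. LPT then only ever adds a good to a bundle of value at most $1$.

Call a good *light* if LPT adds it to a bundle already worth at least twice as much as the good. The third good of any bundle is light. Once one good is light, so are all later goods.

Call a bundle of $A$, or its agent, *rigid* if the bundle has no light good. A rigid bundle is either a head alone or a pair $\{x,y\}$ with head $x$ and $v(y)\le v(x)<2v(y)$. The first lemma shows that $O$ gains nothing at threshold $t$ by breaking up rigid bundles of value above $t$.

**Lemma 1 (Removing rigid bundles).** *Let $R$ be a set of rigid agents. The goods outside their bundles have a partition $O'$ into $n-|R|$ bundles such that, for every $t$,*
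$$H_O(t)\ge\sum_{j\in R}(\ell_j-t)+H_{O'}(t).$$
*If $O$ is separated, then each bundle of $O'$ contains exactly one head.*

*Proof.* Deleting an agent together with its goods leaves an LPT run in which the remaining heads and rigid bundles are unchanged. By induction, it suffices to remove one rigid bundle $S$. If only one agent is left, the claim is immediate.

We will delete one bundle $C$ of $O$ and the goods of $S$, so that no other bundle loses value. The other bundles then gain $v(C)-v(S)$ in total, which gives
$$H_{O'}(t)\le H_O(t)-(v(C)-t)^++v(C)-v(S)\le H_O(t)-(v(S)-t).$$

If $S=\{x\}$, let $C$ be the bundle containing $x$, and move $C\setminus\{x\}$ to any other bundle.

If $S=\{x,y\}$, consider the moment just before LPT assigns $y$. All bundles are then worth at least $v(x)$. Give weight $2$ to each good that is alone in its bundle at this moment. Give weight $1$ to the other assigned goods and to $y$, and weight $0$ to later goods.

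Every good of positive weight is worth at least $v(y)$. Since $2v(y)>v(x)$, every set of weight $2$ is worth at least $v(x)$. The total weight is at least $2n+1$, so some bundle $C$ of $O$ has weight at least $3$.

We can therefore choose disjoint $X,Y\subseteq C$, where $X$ has weight $2$ and $Y$ is a single good of positive weight. We take $X=\{x\}$ if $x\in C$, and $Y=\{y\}$ if $y\in C$. If $x\notin C$, replace $x$ by $X$ in its bundle. If $y\notin C$, replace $y$ by $Y$. Move the rest of $C\setminus S$ to any other bundle. No remaining bundle loses value.

If $O$ is separated, we can choose $X$ to contain the head of $C$. Indeed, all heads have positive weight, and only heads have weight $2$. So either the head of $C$ has weight $2$, or $C$ has at least three goods of weight $1$, including its head. With this choice, every remaining bundle has one head. ∎

The second expression for $G$, and Lemma 1 applied to the rigid agents with $\ell_j>t$, give
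$$G(t)\le\sum_j(t-\ell_j)^+,\qquad G(t)\le\sum_{j\text{ not rigid}}(\ell_j-t)^+.\tag{3}$$
If all agents are rigid, then $\Lambda\le0$. We assume otherwise, and let $T=1+\delta$ be the largest value of a non-rigid bundle.

**Lemma 2 (Small spread).** *For every $a\ge1$, we have $\Lambda\le\max\{D(1/a),D(T/a)\}$.*

*Proof.* In (2), use the first bound of (3) for $t<a$ and the second for $t>a$. By (1), an agent with $\ell_j\le a$ contributes at most $D(1/a)$. A non-rigid agent with $\ell_j>a$ contributes at most $D(T/a)$. The other agents contribute nothing. ∎

For the rest of this section, assume $\delta>1/3$. Let $c$ be the value of the first light good, and let $g^*$ be the last good of a fixed non-rigid bundle of value $T$. Every good is added to a bundle of value at most $1$, and the first light good creates a non-rigid bundle of value at least $3c$. Hence
$$\delta\le v(g^*)\le c\le1/2,\qquad 3c\le T.\tag{4}$$

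*Bases.* The *base* of agent $j$ is its bundle just before the first light good is assigned. It is either two goods, each worth at least $c$, or one good worth at least $2c$. We view it as two *pieces* of values $p_j\ge p_j'\ge c$: the two goods, or the two halves of the single good. In both cases the piece $p_j$ lies in a head.

For non-rigid $j$, let $z_j\le c$ be the value of its last good, and let $\sigma_j=\ell_j-z_j\le1$.

*Early agents.* Call an agent *early* if it receives a light good before $g^*$. That good is worth at least $\delta$, so the agent's value becomes at least $2c+\delta>1$, and it receives nothing more. Every other agent holds exactly its base just before $g^*$ is assigned, when the least bundle value is $T-v(g^*)$. Therefore
$$\begin{aligned}&j\text{ early:}&&p_j+p_j'=\sigma_j\le\ell_j-\delta,\quad 2c+\delta\le\ell_j\le T;\\&j\text{ not early:}&&p_j+p_j'\ge T-c.\end{aligned}\tag{5}$$

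*Parameters.* We treat two cases together:

- in the *general case*, $O$ is arbitrary and we set $h=c$;
- in the *separated case*, $O$ is separated and we set $h=(T-c)/2$.

In both cases $c\le h\le1/2$, and $p_j\ge h$ for every agent that is not early. Put
$$\theta=1-h-c,\qquad\Delta=c-\delta\ge0 .$$
By (4), $\theta-\Delta=T-2c-h\ge0$.

**Lemma 3 (Intermediate thresholds).** *Let $\delta>1/3$, $0\le\epsilon\le\theta-\Delta$, and*
$$\varphi(\sigma)=\max\{0,\ \sigma/2-c-\epsilon,\ \sigma-h-c-\epsilon\}.$$
*For every $t>0$, we have $G(t)\le\sum_j\psi_j(t)$, where*
$$\psi_j(t)=\begin{cases}(t-\ell_j)^++\varphi(\ell_j-\delta)&\text{if $j$ is early},\\ \epsilon&\text{if $j$ is not early and }\ell_j\le t,\\ \theta-\epsilon&\text{if $j$ is not early and }\ell_j>t.\end{cases}$$

*Proof.* Apply Lemma 1 to the set $R$ of rigid agents with $\ell_j>t$. Let $N'$ be the remaining agents and $n'=|N'|$. Let $K\subseteq N'$ consist of the early agents and the non-rigid agents with $\ell_j>t$, and let $k=|K|$. Then
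$$G(t)\le\sum_{j\in K}(\ell_j-t)^+-H_{O'}(t).\tag{6}$$

Consider the $2n'+k$ disjoint pieces $p_j,p_j'$ for $j\in N'$ and $z_j$ for $j\in K$. Each lies within one bundle of $O'$. Cap the value of each $p_j$ at $\lambda_1=h+\epsilon$, and that of every other piece at $\lambda_2=c+\epsilon$. The $z_j$ are unaffected. Put
$$w_j=\min\{p_j,\lambda_1\}+\min\{p_j',\lambda_2\}.$$

We claim that some $n'-k$ bundles of $O'$ contain pieces of total capped value at most $(n'-k)(\lambda_1+\lambda_2)$.

In the general case, $\lambda_1=\lambda_2$. The $n'-k$ bundles with the fewest pieces contain at most $2(n'-k)$ pieces. Otherwise one of them has at least three, hence so does each of the other $k$ bundles, and the total exceeds $2n'+k$.

In the separated case, each bundle contains exactly one piece $p_j$. There are $n'+k$ other pieces. By the same argument, the $n'-k$ bundles with the fewest of these contain at most $n'-k$ of them. This proves the claim.

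The remaining $k$ bundles give
$$H_{O'}(t)\ge\sum_{j\in N'}w_j+\sum_{j\in K}z_j-(n'-k)(\lambda_1+\lambda_2)-kt .$$
Substitute this into (6) and use $(\ell_j-t)^++t=\ell_j+(t-\ell_j)^+$. We obtain
$$G(t)\le\sum_{j\in K}\big[(t-\ell_j)^++\sigma_j-w_j\big]+\sum_{j\in N'\setminus K}\big[\lambda_1+\lambda_2-w_j\big].\tag{7}$$

Suppose $j\in N'$ is not early. Then $w_j\ge h+c+\epsilon$. If either piece reaches its cap, this follows from $p_j\ge h$ and $p_j'\ge c$. Otherwise, (5) and $\epsilon\le\theta-\Delta$ give $w_j\ge T-c\ge h+c+\epsilon$. So the term of $j$ in (7) is at most $\theta-\epsilon$ if $j\in K$, in which case $\ell_j>t$. It is at most $\epsilon$ if $j\notin K$, in which case $\ell_j\le t$.

Suppose $j$ is early. Then $\sigma_j-w_j=(p_j-\lambda_1)^++(p_j'-\lambda_2)^+$. This equals one of
$$0,\qquad p_j-\lambda_1,\qquad p_j'-\lambda_2,\qquad\sigma_j-\lambda_1-\lambda_2 .$$
Since $p_j\le\sigma_j-c$ and $p_j'\le\sigma_j/2$, each of these is at most $\varphi(\sigma_j)\le\varphi(\ell_j-\delta)$.

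Finally, agents in $R$ do not appear in (7), and for them $\psi_j(t)=\theta-\epsilon\ge0$. ∎

**Lemma 4 (Main inequality).** *Let $\delta>1/3$ and $1\le a\le b$. Put $\beta=1/a-1/b$, $P=D(1/a)$ and $Q=D(T/b)$. Then*
$$\Lambda\le\max\left\{P,\ \ Q+\beta\Delta,\ \ \frac{P+Q+\beta\theta}{2},\ \ D\!\left(\frac{2c+\delta}{b}\right)\right\}.$$

*Proof.* Fix $\epsilon\in[0,\theta-\Delta]$, and let $F_1=P+\beta\epsilon$ and $F_2=Q+\beta(\theta-\epsilon)$. In (2), use the first bound of (3) on $(0,a)$, Lemma 3 on $[a,b]$, and the second bound of (3) on $(b,\infty)$. We bound the contribution of each agent using (1) and $\int_a^bt^{-2}dt=\beta$.

For an agent $j$ that is not early, there are three possibilities.

- If $\ell_j\le a$, it contributes $D(\ell_j/a)+\beta\epsilon\le F_1$.
- If $j$ is non-rigid and $\ell_j>b$, it contributes $D(\ell_j/b)+\beta(\theta-\epsilon)\le F_2$.
- Otherwise it contributes at most $\beta\max\{\epsilon,\theta-\epsilon\}\le\max\{F_1,F_2\}$.

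An early agent contributes $D(\ell_j/b)+\beta\varphi(\ell_j-\delta)$. This is convex in $\ell_j$, and $\ell_j\in[2c+\delta,T]$ by (5). From $c\le h\le1/2$ we get $\varphi(2c)=0$ and $\varphi(1)=\theta-\epsilon$. So the contribution is at most $\max\{D((2c+\delta)/b),F_2\}$.

It remains to choose $\epsilon$. If $F_1\ge F_2$ at $\epsilon=0$, that choice gives $\max\{F_1,F_2\}=P$. If $F_1\le F_2$ at $\epsilon=\theta-\Delta$, that choice gives $Q+\beta\Delta$. Otherwise some intermediate $\epsilon$ gives $F_1=F_2=(P+Q+\beta\theta)/2$. ∎

The following choice of $a$ and $b$ produces the sharp constants. In the tight examples, $a$ and $b$ are the two bundle values of $O$.

**Lemma 5 (Sharp choice).** *Let $\delta>1/3$, and suppose that $\theta\le x\le\delta/2$ and $\Delta\le x/2$. With $a=1+x$ and $b=T-x$,*
$$\Lambda\le\max\left\{D(1/a),\ \ \tfrac12\ln\frac{ab}{T},\ \ D(3\delta/b)\right\}.$$

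*Proof.* We have $1\le a\le b$, so Lemma 4 applies, and
$$Q=D(1+x/b)\le D(1-x/a)=P.$$
Hence both middle terms in Lemma 4 are at most $(P+Q+\beta x)/2$. Moreover,
$$P+Q+\beta x=\frac{1+x}{a}+\frac{T-x}{b}-2+\ln\frac{ab}{T}=\ln\frac{ab}{T}.$$
Since $3\delta\le2c+\delta\le T$, convexity bounds the last term in Lemma 4 by $\max\{D(3\delta/b),Q\}$. ∎

## B Proof of Theorem 3

We show that $\Lambda\le\ln\alpha$ for arbitrary $O$. Note that $\ln\alpha>0.01450$.

If $\delta\le0.405$, apply Lemma 2 with $a=1.191$. The claim follows from convexity of $D$ and
$$D(1/1.191)<0.01443,\qquad D(1.405/1.191)<0.01444.$$

If $\delta>0.405$, use the general case with $x=1-2\delta\le\delta/2$. Then $\theta=1-2c\le x$, and (4) gives $\Delta\le T/3-\delta=x/3$. So Lemma 5 applies with $a=2-2\delta<1.191$ and $b=3\delta$. Its first term is below $0.01443$ and its third term is zero. For the second term, AM–GM gives
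$$\frac{ab}{T}=\frac{6(2-T)(T-1)}{T}=18-6\left(T+\frac2T\right)\le18-12\sqrt2=\alpha^2.\qquad∎$$

## C Proof of Theorem 4

We show that $\Lambda\le\ln\gamma$ for separated $O$. We use $\ln\gamma>0.01125$ and
$$D(1/1.166)<0.01122,\qquad D(1.34/1.166)<0.0102,\qquad D(0.864)<0.0102 .$$

If $\delta\le0.34$, Lemma 2 with $a=1.166$ gives the claim. Otherwise, use the separated case and let $x=1/2-\delta$. Then $0\le x<0.16<\delta/2$ and $\theta=x-\Delta/2$.

*Case 1: $\Delta\le x/2$.* Lemma 5 applies with $a=3/2-\delta<1.166$ and $b=1/2+2\delta$. Its first term is below $0.01122$. Its third term is below $0.0102$, because $3\delta/b=6\delta/(1+4\delta)\in[0.864,1]$. For the second term, AM–GM gives
$$\frac{ab}{T}=\frac{(5/2-T)(2T-3/2)}{T}=\frac{13}{2}-\left(2T+\frac{15}{4T}\right)\le\frac{13}2-\sqrt{30}=\gamma^2 .$$

*Case 2: $\Delta>x/2$.* Put $y=3x/4<0.12$. Then $\Delta\le\theta<y$ and $T=3/2-4y/3$. Apply Lemma 4 with
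$$a=1.166,\qquad b=T-y=3/2-7y/3>1.22 .$$
Here $P<0.01122$. Comparing the power series of the two logarithms below term by term, we get
$$\begin{aligned}Q+\beta y&=\frac ya+\ln\left(1-\frac{14y}9\right)-\ln\left(1-\frac{8y}9\right)\\&\le\left(\frac1a-\frac23\right)y-\frac{22}{27}y^2\ \le\ \frac{27}{88}\left(\frac1a-\frac23\right)^2<0.0112 .\end{aligned}$$
So the first three terms in Lemma 4 are below $0.01122$.

Finally, $2c+\delta=3\delta+2\Delta>3\delta+x=b-x/4$. Hence $(2c+\delta)/b$ lies between $0.864$ and $T/b$. By convexity, the last term in Lemma 4 is at most $\max\{D(0.864),Q\}<0.0112$. ∎
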